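# Optimal Quantization Strategies for Nonlinear Prediction from Correlated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $m$ distributed sensors must send when their features are strongly correlated and the classifier is arbitrary. A known modulo quantizer delivers one linear measurement of the features for about $\frac12\log m$ bits per sensor, whatever the correlation. We prove a converse. Under sufficiently strong interference in almost any subspace of codimension at most $m/20$, every quantization strategy can be simulated from a few linear measurements, even if it is nonlinear and interactive. The exchange rate is sharp, and it determines the limiting error of every fixed classification problem as a function of the bit budget. It also shows that quadratic discriminant analysis needs $\Omega(m)$ bits per sensor, whereas linear discriminant analysis needs $O(\log m)$. Finally, training the linear classifier to excess error $\epsilon$ takes $\Theta(m^3\log m/\epsilon)$ bits over a wide range of budgets, compared with $O(m^2/\epsilon)$ for independent features.

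## 1. Introduction

In a brain-computer interface, each electrode quantizes its own reading and a fusion center makes a prediction from the resulting bits. Energy limits the number of bits, and simple hardware forces the sensors to handle one sample at a time. Du et al. (2016) analyzed this setting for diagonal linear discriminant analysis. They showed that $O(\log(1/\epsilon))$ bits per sensor give excess error $\epsilon$, and they asked how features should be quantized for nonlinear classifiers.

Their model has independent features. Readings of nearby sensors, however, often share interference that is much stronger than the signal. A center with unquantized data simply projects the interference away. After uniform quantization this step fails, unless the number of bits grows with the strength of the interference. This raises a basic question: what can be predicted or learned with a bit budget that does not depend on that strength?

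In this work, we show that the answer is whatever can be done with a few linear measurements. Our main result, Theorem 2 in Sec. 3, simulates any strategy that uses $b$ bits per sensor with about $2b/\log m$ measurements. It does not refer to a classifier or a loss, so it applies to both prediction and training. In Sec. 4 we derive three consequences.

- For every fixed classification problem, the optimal error is asymptotically a staircase in $b$, with steps at the multiples of $\frac12\log m$.
- The bits per sensor needed by linear and quadratic discriminant analysis (LDA and QDA) are exponentially far apart.
- With $b=\Theta(\log m)$, training LDA takes $\Theta(m^2/\epsilon)$ samples, a factor of $m$ more than without quantization.

### 1.1. Related Works

Computing a sum from residues goes back to Körner & Marton (1979). Krithivasan & Pradhan (2009) developed the idea for Gaussian sources, Wagner (2011) proved constant-gap optimality results for two sources, and Ordentlich & Erez (2017) used it to decode several integer combinations at once. Proposition 1 is a scalar version of these schemes and is not new. For a single sum modulo a prime, the scale $\frac12\log m$ appears in the leakage bounds of Benhamouda et al. (2018), whose Fourier expansion over a dual code we also use.

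On the statistical side, Hanna et al. (2020) showed that designing optimal distributed quantizers for a given classifier is NP-hard. Rahmani et al. (2025) studied covariance estimation from split features. The information bounds of Garg et al. (2014) and Barnes et al. (2020) give $\Omega(m^2/\epsilon)$ bits for estimating a Gaussian mean to squared error $\epsilon$. Our training bound is larger by a factor of $m\log m$.

The closest structural results turn streaming algorithms and one-way protocols into linear sketches (Li et al., 2014; Hosseini et al., 2019). From the latter we take the use of the lemma of Chang (2002), and our walk down the protocol tree follows Göös et al. (2017). In Hosseini et al. (2019), each player holds a whole vector over a finite group. Here each sensor holds one real number, and the difficulty is to show that its bits cannot serve many measurements at once. We prove this with a multivariate form of the Wronskian argument of Guruswami & Kopparty (2016). Combining such dimension bounds with a discrete Brascamp–Lieb inequality is an idea of Brakensiek et al. (2025). Our passage to an ergodic limit follows Furstenberg (1977).

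## 2. Notation and Problem Statement

Sensor $i$ observes the coordinate $X_i$ of $\mathbf X\in\mathbb R^m$. We write $\log$ for $\log_2$, and $c,C$ for positive absolute constants that may change between uses.

An *$R$-bit protocol* is a complete binary tree of depth $R$. At each internal node $v$, a sensor $i(v)$ broadcasts a bit computed from $v$, its reading and its private randomness. The center sees the leaf that is reached, which we call the *transcript*. We call $b=R/m$ the number of bits per sensor, although the allocation may be uneven. A protocol is *parallel* if each sensor sends one message that does not depend on the other messages. In that case we let the sensors speak in the order $1,\dots,m$. Shared randomness does not reduce the Bayes risks considered below, since it can be fixed at its best value.

An *$r$-measurement algorithm* is a randomized algorithm that accesses a vector $\mathbf s$ only through at most $r$ exact inner products $\mathbf a^\top\mathbf s$. Each direction may depend on the earlier answers. The algorithm is *nonadaptive* if it chooses all directions in advance.

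A subspace $V\subset\mathbb R^m$ of codimension $d$ is *generic* if $V^\perp$ is the column space of an $m\times d$ matrix $A$ whose entries are algebraically independent over $\mathbb Q$. Almost every subspace is generic. We consider readings

$$\mathbf X=\mathbf s+\sigma\mathbf G+\tau\mathbf N. \tag{1}$$

Here $\mathbf s$ is the signal, the interference $\mathbf G$ is standard Gaussian on $V$, and the sensor noise $\mathbf N\sim\mathcal N(0,I_m)$ is independent of $\mathbf G$. We write $U$ for a linear isometry from $\mathbb R^d$ onto $V^\perp$.

## 3. Quantization and Linear Measurements

### 3.1. Quantizing a Linear Measurement

Suppose that the center wants $\mathbf a^\top\mathbf X$ to accuracy $\alpha$, and expects its magnitude to be at most $B\ge\alpha$. For $\delta\le1/2$, set $\Delta=\alpha/\sqrt{m\ln(2/\delta)}$ and $k=\lceil4B/\Delta\rceil+1$. Sensor $i$ draws a dither $\gamma_i$ uniformly from $[0,1)$ and sends

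$$M_i \bmod k,\qquad\text{where } M_i=\lfloor a_iX_i/\Delta+\gamma_i\rfloor .$$

The center adds the messages, reduces the sum modulo $k$ into $(-k/2,k/2]$, and multiplies by $\Delta$.

**Proposition 1.** *This scheme uses $\frac12\log m+\log(B/\alpha)+\frac12\log\ln(2/\delta)+O(1)$ bits per sensor. Given $\mathbf X$, the error $\zeta=\Delta\sum_iM_i-\mathbf a^\top\mathbf X$ has mean zero and variance at most $\alpha^2$, and $\Pr[|\zeta|>\alpha]\le\delta$. If $|\mathbf a^\top\mathbf X|\le B$ and $|\zeta|\le\alpha$, the output is $\mathbf a^\top\mathbf X+\zeta$.*

*Proof.* Given $\mathbf X$, the error is a sum of $m$ independent centered terms, each confined to an interval of length $\Delta$. This bounds the variance, and Hoeffding's inequality bounds the tail. Under the last two conditions $|\sum_iM_i|\le2B/\Delta<k/2$, so no wrap-around occurs. ∎

### 3.2. Simulating an Arbitrary Strategy

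Repeating this scheme $r$ times costs about $\frac r2\log m$ bits per sensor. One might hope to save bits through interaction, through nonlinear encoders, or by reusing each message for many measurements. The next theorem limits all three.

**Theorem 2.** *Let $V$ be generic of codimension $1\le d\le m/20$. Let $\eta\in(0,1)$, and suppose that $\ell:=R/m+\log(m/\eta)\le2^{-12}m$. Put*

$$r=\left\lfloor\frac{2(R+19\ell)}{(m-3d)\,(\log(m/\ell)-11)}\right\rfloor . \tag{2}$$

*For all $\tau,B>0$ there is a $\sigma_0$ such that the following holds for every $\sigma\ge\sigma_0$ and every $R$-bit protocol. There is an $r$-measurement algorithm whose output on $\mathbf s$ is within total variation distance $\eta$ of the transcript on the readings (1), for all $\|\mathbf s\|\le B$. If the protocol is parallel, the algorithm is nonadaptive.*

When $d=o(m)$, $b\ge1$ and $\ell=m^{o(1)}$, Eqn. (2) gives $r\le(2+o(1))b/\log m$. This matches Proposition 1, including the constant.

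Some assumption on $V$ is necessary. If $V^\perp$ is spanned by coordinate vectors, then $d$ sensors are free of interference and can report their readings directly. Genericity enters through Lemma 6, which says that many different measurements force a typical sensor to use many rationally independent frequencies. The proof of Theorem 2 is in Appendix A.

## 4. Quantized Prediction and Training

The results of this section are proved in Appendix B.

### 4.1. Quantized Prediction for General Classifiers

Let $(\mathbf Z,Y)$ be any classification problem with finitely many classes in which $\mathbf Z\in\mathbb R^d$ has a density. Let $\mathrm{err}(r)$ be the infimum of the error over $r$-measurement algorithms applied to $\mathbf Z$.

For each $m$, choose a generic $V$ of codimension $d$. The sensors read $\mathbf X=U\mathbf Z+\sigma\mathbf G$, with $\mathbf G$ independent of $(\mathbf Z,Y)$. Without quantization, $\sigma$ has no effect on the Bayes error. Let $\mathrm{Err}_m(b)$ be the supremum over $\sigma$ of the optimal error with $\lfloor mb\rfloor$ bits, where the protocol may depend on $\sigma$.

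**Theorem 3.** *If $\beta>0$ and $2\beta$ is not an integer, then*

$$\lim_{m\to\infty}\mathrm{Err}_m(\beta\log m)=\mathrm{err}(\lfloor2\beta\rfloor).$$

*The same holds with parallel protocols on the left and nonadaptive algorithms on the right.*

For parallel protocols, Theorem 3 gives a design rule for any nonlinear classifier. Find the best linear projection of dimension $\lfloor2\beta\rfloor$, deliver it by modulo quantization, and apply the nonlinearity at the center. No other strategy has a smaller limiting error.

### 4.2. Quantized Prediction for QDA

We now let the informative dimension grow with $m$. Consider two equally likely, nondegenerate Gaussian classes in $\mathbb R^m$.

**Theorem 4.** *(a) For any two such classes and $\epsilon\le1/2$, a parallel protocol with $O(m\log(m/\epsilon))$ bits per sensor has excess error at most $\epsilon$. If the covariances are equal, $\frac12\log m+O(\log(1/\epsilon))$ bits per sensor suffice.*

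*(b) For all large $m$, there are two centered Gaussian classes with Bayes error below $0.01$ for which every protocol with $1\le b\le cm$ has error at least*

$$\frac12-C\sqrt{\frac{b}{m\log(m/b)}} .$$

Thus even error $0.49$ can require $\Omega(m^2)$ bits in total for a single prediction. The hard instance is simple: its two classes differ only in their power once the interference is removed.

### 4.3. Quantized Training for LDA

Let $Y=\pm1$ be uniform and let $\mathbf X\mid Y\sim\mathcal N(Y\mu,\Sigma)$. The covariance $\Sigma$ is known, and $\mu$ is unknown with $\frac14\le\|\Sigma^{-1/2}\mu\|\le2$. The center sees the labels of $n$ independent samples. For each sample it runs a protocol with $b$ bits per sensor, chosen using everything received so far. Sensors do not store samples. This model allows the two-stage strategy of Du et al. (2016), with any number of stages.

The center may output any classifier, which is then tested on unquantized data. Let $n^*(m,b,\epsilon)$ be the least $n$ such that, for every $\Sigma$, some strategy has expected excess error at most $\epsilon$ for all such $\mu$.

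**Theorem 5.** *If $\epsilon\le c$ and $C\log(m/\epsilon)\le b\le cm$, then*

$$c\,\frac{m^2\log(m/b)}{b\,\epsilon}\;\le\; n^*(m,b,\epsilon)\;\le\; C\,\frac{m^2\log m}{b\,\epsilon}.$$

For $b\le m^{0.99}$ the two bounds match, and the total communication $n^*mb$ is $\Theta(m^3\log m/\epsilon)$. For diagonal $\Sigma$, the signs of the readings from $O(m/\epsilon)$ samples already suffice. Correlation therefore multiplies the cost of training by a factor of order at least $m\log m$, even when the covariance is known.

## 5. Conclusion

Under strong generic interference, distributed quantization has the same power as linear measurement, at a price of $\frac12\log m$ bits per sensor for each measurement. This gives an asymptotically optimal strategy for nonlinear prediction and a tight trade-off between samples and bits for training. Two questions remain open. Our threshold $\sigma_0$ comes from a compactness argument, and we have no explicit bound on it. Also, when $b$ is of order $m$, our upper and lower bounds differ by a factor of $\log m$.

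## A. Proof of Theorem 2

The hypotheses give $m\ge2^{12}\ell$, $\ell\ge\log m$ and $R\le m\ell\le2^{2\ell}$. All $d\times d$ minors of $A$ are nonzero, so any $d$ coordinates determine a vector of $V^\perp$. Write $\pi_i(y)=y_i$.

### A.1. Rational Dimensions in a Generic Subspace

**Lemma 6.** *Let $W\subset V^\perp$ be a $\mathbb Q$-linear subspace of finite dimension $n\ge1$. For every $I\subset[m]$,*

$$\sum_{i\in I}\dim_{\mathbb Q}\pi_i(W)\ge n\,(|I|-d+1-\log n).$$

*Proof.* Let $k_i=\dim_{\mathbb Q}(W\cap\ker\pi_i)$. It suffices to prove

$$\sum_{i=1}^m k_i\le n(d-1+\log n). \tag{3}$$

*Step 1: reduction to polynomials.* Writing $y=A\xi$, regard $W$ as a subset of $\mathbb R^d$. The $i$-th kernel is defined by $\sum_jA_{ij}\xi_j=0$.

The coordinates of the elements of $W$ span a finite-dimensional space over the field $\mathbb Q(A)$. Choose a basis $(\gamma_l)$ of this space and clear denominators, so that each $\xi\in W$ equals $\sum_l\gamma_l\xi^{(l)}$ with $\xi^{(l)}\in\mathbb Q[A]^d$. By genericity, $\mathbb Q[A]$ is a polynomial ring. With a new variable $w$, the map $\xi\mapsto\sum_lw^l\xi^{(l)}$ embeds $W$ in $\mathbb Q[A,w]^d$ and preserves the kernel equations.

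Substitute $A_{ij}=x_i^{j-1}+E_{ij}$, where the $x_i$ and $E_{ij}$ are new variables. This substitution is injective. Now replace each subspace by the span of the lowest-degree homogeneous parts, in the variables $E$, of its nonzero elements. Dimensions are preserved, since this is the associated graded space of a filtration. The lowest part of a vector in the $i$-th kernel satisfies $\sum_jx_i^{j-1}\xi_j=0$.

Finally, encode $\xi$ as $\sum_j\xi_jt^{j-1}$. We obtain an $n$-dimensional $\mathbb Q$-space of polynomials in $(t,x,w,E)$, all of degree less than $d$ in $t$. For each $i$, it has a $k_i$-dimensional subspace whose elements are divisible by $z_i:=x_i-t$.

*Step 2: a Wronskian.* Let $D^\alpha$ denote partial derivatives in the coordinates $(t,z,w,E)$, and let $\alpha_i$ be the order in $z_i$. In the original coordinates, the first-order operators are $\partial_t+\sum_i\partial_{x_i}$, the $\partial_{x_i}$, and the derivatives in $w$ and $E$. None of them raises the degree in $t$, which we always measure in the original coordinates.

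Let $\mathbf p=(p_1,\dots,p_n)$ be a basis of our space. Its Taylor coefficients have rank $n$, so the vectors $D^\alpha\mathbf p$ have rank $n$ over the field of rational functions. List the multi-indices in graded lexicographic order. Let $S$ consist of those $\alpha$ for which $D^\alpha\mathbf p$ is outside the span of the earlier vectors over this field. Then $|S|=n$.

If $\alpha\notin S$, differentiating the linear relation for $D^\alpha\mathbf p$ shows that raising any entry of $\alpha$ gives another index outside $S$. Hence $S$ is downward closed, and each $\alpha\in S$ has at most $\log n$ nonzero entries. With $n_i=|\{\alpha\in S:\alpha_i>0\}|$, this gives $\sum_in_i\le n\log n$.

The polynomial $\mathcal D=\det(D^\alpha p_j)_{\alpha\in S,\,j\le n}$ is nonzero and has degree at most $n(d-1)$ in $t$. Fix $i$. A change of basis multiplies $\mathcal D$ by a nonzero constant, so we may assume that $z_i$ divides $p_1,\dots,p_{k_i}$. Then $z_i$ divides $D^\alpha p_j$ whenever $j\le k_i$ and $\alpha_i=0$. Each term of the determinant contains at least $k_i-n_i$ such entries, so $z_i^{\max(k_i-n_i,0)}$ divides $\mathcal D$.

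The $z_i$ are pairwise coprime and have degree one in $t$. Therefore $\sum_i(k_i-n_i)\le n(d-1)$, which proves (3). ∎

The loss in Lemma 6 is only $\log n$, so the lemma is useful even in exponential dimension. We combine it with the following result (Christ et al., 2015, Theorem 2.5). Let $\phi_i$ be linear maps on a finite-dimensional $\mathbb Q$-space $W$, and let $p\in(0,1]$. If $\dim W'\le p\sum_i\dim\phi_i(W')$ for all subspaces $W'\subset W$, then all nonnegative functions $g_i$ satisfy

$$\sum_{y\in W}\prod_ig_i(\phi_i(y))^{p}\le\prod_i\Big(\sum_\omega g_i(\omega)\Big)^{p}. \tag{4}$$

**Lemma 7.** *Let $I\subset[m]$ have size $m'=\lceil0.4m\rceil$, and let $K=2^{4\ell}$. Suppose that $\psi_i:\mathbb R\to[0,1]$ satisfies $\sum_\omega\psi_i(\omega)^2\le K$ for each $i\in I$. Then*

$$\sum_{y\in V^\perp}\prod_{i\in I}\psi_i(y_i)^{1/2}\le K^4+1 .$$

*Proof.* The set $T_i=\{\omega:\psi_i(\omega)\ge K^{-4}\}$ has at most $K^9$ elements. Call $y$ *heavy* if $y_i\notin T_i$ for fewer than $m'/8$ indices $i\in I$, and *light* otherwise.

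Since $m'\ge8d$, the set $I$ contains eight disjoint blocks of $d$ coordinates. Each block determines $y$, so Hölder's inequality gives $\sum_y\prod_{i\in I}\psi_i(y_i)^{1/4}\le K^d$. A light $y$ has $\prod_{i\in I}\psi_i(y_i)^{1/4}\le K^{-m'/8}\le K^{-d}$. Thus the light vectors contribute at most $1$.

Let $W$ be the $\mathbb Q$-span of the heavy vectors. There are at most $2^{0.55m'}$ possible sets of exceptional indices. For each such set, choose $d$ indices of $I$ outside it. Projection onto these indices embeds the span of the corresponding heavy vectors in a product of $d$ spaces $\operatorname{span}_{\mathbb Q}T_i$. Hence

$$\dim W\le2^{0.55m'}dK^9\le2^{0.55m'+37\ell}\le2^{5m'/8}.$$

By Lemma 6, every subspace $W'\subset W$ satisfies $\sum_{i\in I}\dim\pi_i(W')\ge(m'/4)\dim W'$. Apply (4) with $p=4/m'$ and $g_i=\psi_i^2$. Since $\psi_i^{1/2}\le\psi_i^{8/m'}$, the heavy vectors contribute at most $K^4$. ∎

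### A.2. The Limit of Strong Interference

Fix the speakers $i(v)$. Let $\Omega_i$ be the set of families $(f_v)_v$ of $(1/\tau)$-Lipschitz functions $\mathbb R\to[0,1]$ with the following properties:

- $f_{\rm root}=1$;
- $f_v=f_{v0}+f_{v1}$ if $i(v)=i$;
- $f_v=f_{v0}=f_{v1}$ if $i(v)\ne i$.

By the Arzelà–Ascoli theorem, $\Omega_i$ is a compact metrizable space under locally uniform convergence. The translations $(T^tf)(x)=f(x+t)$ act on it continuously, so $\mathbb R^m$ acts on $\Omega=\prod_i\Omega_i$. Let $F_{i,v}$ be the function $f\mapsto f_v(0)$ on $\Omega_i$. For a probability measure $\nu$ on $\Omega$, put

$$P^\nu_{\mathbf s}(v)=\int\prod_iF_{i,v}\circ T^{s_i}\,d\nu .$$

These numbers are the probabilities with which a random root-to-leaf path visits each node. They are Lipschitz in $\mathbf s$, uniformly in $\nu$. Weak convergence of $\nu$ therefore implies uniform convergence of $P^\nu$ on $\|\mathbf s\|\le B$.

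A protocol defines a point of $\Omega$. In its $i$-th component, $f_v(x)$ is the probability that sensor $i$, on reading $x+\tau N_i$, would send all of its bits on the path to $v$. Gaussian smoothing gives the Lipschitz bound. If $\nu$ is the law of this point translated by $\sigma\mathbf G$, then $P^\nu_{\mathbf s}$ is the law of the transcript.

**Proposition 8.** *If $\nu$ is invariant and ergodic under $V$, then an $r$-measurement algorithm samples from $P^\nu_{\mathbf s}$ within total variation distance $\eta/2$, for all $\mathbf s$. If $i(v)$ is nondecreasing along every path, the algorithm can be taken nonadaptive.*

*Proof of Theorem 2 from Proposition 8.* Suppose that the theorem fails along a sequence of protocols with $\sigma_k\to\infty$. After passing to a subsequence, the protocols have the same speakers and their measures $\nu_k$ converge weakly to some $\nu$.

For fixed $a\in V$, the total variation distance between $\sigma_k\mathbf G$ and $\sigma_k\mathbf G+a$ tends to zero. Hence $\nu$ is $V$-invariant. Extreme invariant measures are ergodic, so by the Krein–Milman theorem $\nu$ is a weak limit of finite mixtures of ergodic measures.

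Thus, for large $k$, the law $P^{\nu_k}$ is within $\eta/2$ of the law given by one such mixture, uniformly on the ball. Mixing the algorithms of Proposition 8 simulates $P^{\nu_k}$ within $\eta$, a contradiction. ∎

### A.3. Fourier Expansion

Fix an ergodic $\nu$ and write $P=P^\nu$. Since $V$ projects onto every coordinate, each marginal $\nu_i$ is invariant and ergodic under translation.

For each eigenvalue $\omega$ of this flow, choose an eigenfunction $\chi_{i,\omega}$ of modulus one with $\chi_{i,\omega}\circ T^t=e^{\mathrm i\omega t}\chi_{i,\omega}$, taking $\chi_{i,0}=1$. These functions are orthonormal, and by ergodicity each is unique up to a scalar. Put $\hat g(\omega)=\int g\,\overline{\chi_{i,\omega}}\,d\nu_i$, and put $\hat g(\omega)=0$ if $\omega$ is not an eigenvalue.

**Lemma 9.** *There are numbers $\kappa(y)$ with $|\kappa(y)|\le1$ and $\kappa(0)=1$ such that, for all bounded real functions $g_i$ on $\Omega_i$,*

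$$\int\prod_ig_i\,d\nu=\sum_{y\in V^\perp}\kappa(y)\prod_i\hat g_i(y_i).$$

*The series converges absolutely.*

*Proof.* Let $\kappa(y)=\int\prod_i\chi_{i,y_i}\,d\nu$ when all the $y_i$ are eigenvalues, and $\kappa(y)=0$ otherwise. By $V$-invariance, this integral vanishes unless $y\in V^\perp$. This proves the formula for finite combinations of eigenfunctions.

Cauchy–Schwarz over two disjoint blocks of $d$ coordinates bounds the absolute series by $\prod_i\|g_i\|_2$. Let $\mathcal K_i$ be the $\sigma$-algebra generated by the eigenfunctions. By the Stone–Weierstrass theorem, every bounded $\mathcal K_i$-measurable function is an $L^2$ limit of uniformly bounded finite combinations of eigenfunctions. So the formula extends to such functions.

Split each $g_i$ into $\mathbf E[g_i\mid\mathcal K_i]$ and a remainder. It remains to show that the integral vanishes when one factor, say $g_1$, is orthogonal to all eigenfunctions.

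The first row of $A$ is a combination of any $d$ other rows. Hence there are $a,a'\in V$ with $a_1=a'_1=1$ whose supports meet only at $1$. Let $h$ be the product of the $g_i$ over $i\in\operatorname{supp}(a)\setminus\{1\}$. The factors outside $g_1h$ are invariant along $a$. It therefore suffices to show that $g_1h$ has zero projection onto the functions invariant along $a$. By the mean ergodic theorem, the squared norm of this projection is

$$\lim_{L\to\infty}\frac1L\int_0^L\!\!\int(g_1\cdot g_1\circ T^t)\,(h\cdot h\circ T^{ta})\,d\nu\,dt .$$

The second bracket is invariant along $a'$. Averaging along $a'$ and using the ergodicity of $\nu_1$, we may replace the first bracket by its mean $\langle g_1,g_1\circ T^t\rangle$. The spectral measure of $g_1$ has no atoms. By Wiener's lemma, the averages of $|\langle g_1,g_1\circ T^t\rangle|$ tend to zero, so the limit is zero. ∎

Define

$$q_{i,v}=\int F_{i,v}\,d\nu_i,\qquad Q(v)=\prod_iq_{i,v},\qquad\psi_{i,v}(\omega)=\frac{|\hat F_{i,v}(\omega)|}{q_{i,v}} .$$

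The numbers $Q(v)$ also describe a random path. Nodes with $Q(v)=0$ have $P_{\mathbf s}(v)=0$, and we delete them. We have $0\le\psi_{i,v}\le1$, and Bessel's inequality gives $\sum_\omega\psi_{i,v}(\omega)^2\le1/q_{i,v}$. By Lemma 9,

$$P_{\mathbf s}(v)=Q(v)\sum_{y\in V^\perp}c_v(y)\,e^{\mathrm i\,y^\top\mathbf s},\qquad|c_v(y)|\le\prod_i\psi_{i,v}(y_i),\qquad c_v(0)=1. \tag{5}$$

Call $v$ *typical* if $Q(v)\ge2^{-H}$, where $H=R+19\ell$.

**Lemma 10.** *Let $v$ be typical, and let $I\subset[m]$ satisfy $|I|\ge m-d$. The vectors $y\in V^\perp$ with $\sum_{i\in I}(1-\psi_{i,v}(y_i))\le102\ell$ span a real subspace of dimension at most $r$.*

*Proof.* Take $n\ge1$ such vectors $y^1,\dots,y^n$ that are linearly independent over $\mathbb R$. Then $n\le d$. For each $i$, let $J_i\subset\{y_i^1,\dots,y_i^n\}$ be a basis of the $\mathbb Q$-span of these numbers. Lemma 6 gives $\sum_{i\in I}|J_i|\ge n(m-3d)$.

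Put $\lambda=m/(102\ell)>1$. We claim that

$$\tfrac12|J_i|\ln\lambda\le\ln(1/q_{i,v})+\lambda\sum_{\omega\in J_i}(1-\psi_{i,v}(\omega)). \tag{6}$$

An $\omega$ that is not an eigenvalue adds $\frac12\ln\lambda$ on the left and $\lambda$ on the right. So we may assume that all elements of $J_i$ are eigenvalues.

Every nontrivial monomial in the $\chi_{i,\omega}$, $\omega\in J_i$, has a nonzero eigenvalue and hence mean zero. These functions are therefore independent and uniform on the unit circle. Rotate each of them so that its mean under the probability measure $F_{i,v}\,d\nu_i/q_{i,v}$ is $\psi_{i,v}(\omega)$. Jensen's inequality for this measure, together with $F_{i,v}\le1$, gives

$$\exp\Big(-\lambda\sum_{\omega\in J_i}(1-\psi_{i,v}(\omega))\Big)\le\frac1{q_{i,v}}\Big(\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\lambda(1-\cos t)}dt\Big)^{|J_i|}\le\frac{\lambda^{-|J_i|/2}}{q_{i,v}} .$$

The last step uses $1-\cos t\ge2t^2/\pi^2$. This proves (6).

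Summing (6) over $I$ gives $\frac12n(m-3d)\ln\lambda\le H\ln2+nm$. Since $m-3d\ge0.85m$ and $\log102+2/(0.85\ln2)<11$, we get $n(m-3d)(\log(m/\ell)-11)\le2H$. ∎

### A.4. Proof of Proposition 8

*Truncation.* For a typical internal node $v$, let

$$\Psi_v(y)=\prod_{i\ne i(v)}\psi_{i,v}(y_i),\qquad S_v=\{y\in V^\perp:\Psi_v(y)\ge2^{-42\ell}\}.$$

Since $H\le2m\ell$, at least $m/2$ sensors have $q_{i,v}\ge2^{-4\ell}$. Apply Lemma 7 to $\lceil0.4m\rceil$ of them, excluding $i(v)$. This gives $\sum_y\Psi_v(y)^{1/2}\le2^{17\ell}$, and hence

$$|S_v|\le2^{38\ell},\qquad\sum_{y\notin S_v}\Psi_v(y)\le2^{-4\ell}.$$

Let $u$ be a child of $v$. Only the speaker's function changes from $v$ to $u$, so $|c_u|\le\Psi_v$. Restrict the series (5) for $P_{\mathbf s}(u)$ to $y\in S_v$, and let $\tilde P_{\mathbf s}(u)$ be the positive part of its real part. Then

$$P_{\mathbf s}(u)\le2^{17\ell}Q(u),\qquad|\tilde P_{\mathbf s}(u)-P_{\mathbf s}(u)|\le2^{-4\ell}Q(u). \tag{7}$$

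*The algorithm.* Write $\Lambda_u(y)=\sum_{i=1}^m(1-\psi_{i,u}(y_i))$. Call $u$ *good* if it is typical and $\Lambda_u(y)\le102\ell$ for all $y\in S_v$ and all internal nodes $v$ on the path to $u$, including $u$ itself. Otherwise call $u$ *bad*.

The algorithm starts at the root. At a good internal node $v$, it measures $\mathbf s$ along vectors of $S_v$ until the directions measured so far span all of $S_v$, skipping vectors already in their span. It then moves to a child $u$ with probability proportional to $\tilde P_{\mathbf s}(u)$, which it can now compute. If it reaches a bad node, or if both weights vanish, it outputs an arbitrary leaf.

By Lemma 10, applied at the last good node, the algorithm makes at most $r$ measurements.

*Bad nodes are rare.* Let $\Gamma_u(y)=\prod_i(2-\psi_{i,u}(y_i))$. For the speaker $i=i(v)$, the triangle inequality gives

$$\psi_{i,v}(\omega)\le\sum_{u\text{ child of }v}\frac{Q(u)}{Q(v)}\,\psi_{i,u}(\omega).$$

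The other factors do not change, so $\Gamma(y)$ is a nonnegative supermartingale along a $Q$-random path.

For $x\in[0,1]$ we have $2-x\ge2^{1-x}$ and $x(2-x)\le1$. Therefore $\Gamma_u(y)\ge2^{\Lambda_u(y)}$ always, and $\Gamma_v(y)\le2^{42\ell+1}$ for $y\in S_v$. In particular, the root is good.

Fix a typical $v$ and $y\in S_v$. By the maximal inequality, a $Q$-random path through $v$ goes on to reach $\Lambda_u(y)>102\ell$ with conditional probability at most $2^{1-60\ell}$. We sum over $y$ and $v$, using $\sum_{v\text{ internal}}Q(v)=R\le2^{2\ell}$. The resulting probability is at most $2^{2\ell+38\ell+1-60\ell}\le2^{-19\ell}$.

A path through an atypical node ends at an atypical leaf, and these leaves have total $Q$-probability at most $2^{R-H}=2^{-19\ell}$. So a $Q$-random path meets a bad node with probability at most $2\cdot2^{-19\ell}$. The first bad node on a path has a typical parent. By (7), a $P_{\mathbf s}$-random path therefore meets a bad node with probability at most $2\cdot2^{-2\ell}$.

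*Coupling.* At a good node $v$ with $P_{\mathbf s}(v)>0$, the true and simulated transitions differ in total variation by at most

$$\frac1{P_{\mathbf s}(v)}\sum_{u\text{ child of }v}|\tilde P_{\mathbf s}(u)-P_{\mathbf s}(u)|\le\frac{2^{-4\ell}Q(v)}{P_{\mathbf s}(v)} .$$

The left side equals $1$ when both weights vanish, so that case is covered. Couple the two walks step by step. They first separate at a good node with probability at most $R\,2^{-4\ell}\le2^{-2\ell}$. The total error is at most $3\cdot2^{-2\ell}\le\eta/2$.

*Ordered speakers.* Suppose that $i(v)$ is nondecreasing along every path. Let $v^*$ be the first node on the path that is a leaf or has a speaker with index above $m-d$. The last $d$ sensors have not yet spoken at $v^*$. So only vectors $y$ with $d$ zero coordinates contribute to (5), which forces $y=0$. Thus $P_{\mathbf s}(v^*)=Q(v^*)$.

The algorithm can therefore sample $v^*$ exactly without any measurement, and continue from there as before. The error bound is unchanged. If $v$ is at or below $v^*$ and $y\in S_v$, then $\prod_{i\le m-d}\psi_{i,v^*}(y_i)\ge2^{-42\ell}$, and so $\sum_{i\le m-d}(1-\psi_{i,v^*}(y_i))\le42\ell$. For typical $v^*$, Lemma 10 places all these vectors in one subspace of dimension at most $r$ that depends only on $v^*$. The algorithm measures a basis of this subspace at once. ∎

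## B. Proofs for Section 4

### B.1. Proof of Theorem 3

Let $r_0=\lfloor2\beta\rfloor$ and fix a small $\delta>0$.

*Upper bound.* Take a deterministic $r_0$-measurement algorithm with error at most $\mathrm{err}(r_0)+\delta$. It consists of measurable maps that choose the directions, and a decision map into the probability simplex. By the theorems of Lusin and Tietze, we may make all these maps continuous while changing the run with probability at most $\delta$.

Restrict $\mathbf Z$ to a compact set of probability at least $1-\delta$. By uniform continuity, there are $\alpha$ and $B$ with the following property. If every answer is perturbed by at most $\alpha$, then the requested inner products stay below $B$ in magnitude, and the law of the decision changes by at most $\delta$. Neither constant depends on $m$.

Since $(U\mathbf a)^\top\mathbf X=\mathbf a^\top\mathbf Z$, Proposition 1 implements the algorithm for every $\sigma$, with additional failure probability at most $r_0\delta$. It uses $\frac{r_0}2\log m+O(1)\le\beta\log m$ bits per sensor for large $m$. A nonadaptive algorithm gives a parallel protocol.

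*Lower bound.* Let $\mathbf N'\sim\mathcal N(0,I_d)$. Translation is continuous in $L^1$, so for some $\tau>0$ the pairs $(\mathbf Z,Y)$ and $(\mathbf Z+\tau\mathbf N',Y)$ are within $\delta$ in total variation. Choose $B$ with $\Pr[\|\mathbf Z\|>B]\le\delta$.

Given $\mathbf Z$, the vector $U(\mathbf Z+\tau\mathbf N')+\sigma\mathbf G$ has the law (1), with $\mathbf s=U\mathbf Z$ and interference level $\sqrt{\sigma^2-\tau^2}$. Apply Theorem 2 with $\eta=\delta$. The fraction in (2) tends to $2\beta$, so $r\le r_0$ for large $m$. A measurement of $\mathbf s$ is a measurement of $\mathbf Z$. Hence, for large $\sigma$, every protocol has error at least $\mathrm{err}(r_0)-3\delta$. For parallel protocols the simulating algorithm is nonadaptive.

Letting $\delta\to0$ in both bounds completes the proof. ∎

### B.2. Proof of Theorem 4

(a) Choose affine coordinates in which both class covariances are diagonal. Normalize each coordinate to have mean zero and variance one under the mixture. If the covariances are equal, keep only the normalized linear discriminant; the case of equal means is then trivial. Let $k\in\{m,1\}$ be the number of coordinates kept.

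Put $\rho=c\epsilon^2$ and $B=C\sqrt{k/\epsilon}$. Measure each coordinate by Proposition 1, with $\alpha=c\epsilon\rho^2/(kB)$ and $\delta=c\epsilon/k$, letting one sensor absorb the constant term. This costs $k(\frac12\log m+O(\log(k/\epsilon)))$ bits per sensor. By Chebyshev's inequality, with probability at least $1-\epsilon/2$ all coordinates lie in $[-B,B]$ and are recovered within $\alpha$.

Suppose first that some coordinate has standard deviation at most $\rho$ in one class. Its mixture variance is one, so either its standard deviation in the other class is at least $1$, or the two means differ by at least $1$. In both cases, the density of the other class is bounded by an absolute constant within distance $1/2$ of the first mean. Testing whether the measured coordinate is within $2\sqrt\rho$ of that mean adds error $O(\sqrt\rho)\le\epsilon/2$.

Otherwise, the log-likelihood ratio has partial derivatives $O(B/\rho^2)$ on $[-2B,2B]^k$, so the center obtains it within $\epsilon$. The plug-in rule then differs from the Bayes rule only where the log-likelihood ratio is at most $\epsilon$ in magnitude. This adds at most $\epsilon/2$ to the error.

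(b) Let $d=\lfloor m/20\rfloor$ and $Y=\pm1$. In (1), take $\tau=1$ and $\mathbf s=U\mathbf Z$, where

$$\mathbf Z\mid Y\sim\mathcal N\big(0,(1+10Y/\sqrt d)\,I_d\big).$$

By the central limit theorem, comparing $\|U^\top\mathbf X\|^2$ with $2d$ has error tending to $\Phi(-10/\sqrt8)<0.001$, where $\Phi$ is the standard normal distribution function.

Apply Theorem 2 with $\eta=1/m$ and with $B$ such that $\Pr[\|\mathbf Z\|>B]\le1/m$. Take $\sigma$ large enough for each of the finitely many values of $R$. Eqn. (2) gives $r\le Cb/\log(m/b)$.

We may orthonormalize the directions in $\mathbb R^d$ as they are chosen. Given $Y$, the answers are then independent $\mathcal N(0,1+10Y/\sqrt d)$ variables. The Kullback–Leibler divergence between the two laws of the answers is $O(r/d)$. By Pinsker's inequality, the protocol has error at least $\frac12-C\sqrt{r/d}-2/m$, which gives the claim. ∎

### B.3. Proof of Theorem 5

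*Upper bound.* Put $\mathbf z=\Sigma^{-1/2}\mathbf X$, $\theta=\Sigma^{-1/2}\mu$ and $n=\lceil Cm^2\log m/(b\epsilon)\rceil$. Use Proposition 1 with $\alpha=1$, $\delta=\epsilon/(4nm)$ and $B=C\sqrt{\log(1/\delta)}$. Since $\log(1/\epsilon)\le m$, one coordinate of $\mathbf z$ costs $O(\log m)$ bits per sensor.

Measure $r=\Theta(b/\log m)$ coordinates of each sample, in cyclic order. Let $\hat\theta_j$ be the average of the measurements of $z_j$, each multiplied by its label. A wrap-around occurs anywhere with probability at most $2nm\delta=\epsilon/2$. The estimator formed from the unwrapped values $z_j+\zeta$ satisfies

$$\mathbf E\|\hat\theta-\theta\|^2\le\frac{2m}{\lfloor nr/m\rfloor}\le\frac{\epsilon}{16}.$$

If $\varphi$ is the angle between $\hat\theta$ and $\theta$, the rule $\operatorname{sign}(\hat\theta^\top\mathbf z)$ has excess error

$$\Phi(-\|\theta\|\cos\varphi)-\Phi(-\|\theta\|)\le\|\theta\|(1-\cos\varphi)\le8\|\hat\theta-\theta\|^2 .$$

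The expected excess error is therefore at most $\epsilon$.

*Lower bound: reduction to measurements.* Suppose that $n$ samples suffice. We may assume $n\le m^2/\epsilon$, since otherwise the bound already holds. Let $d=\lfloor m/20\rfloor$. In (1), take $\tau=1$ and $\mathbf s=U(Y\theta+\mathbf N')$ with $\mathbf N'\sim\mathcal N(0,I_d)$. This is an LDA model with $\mu=U\theta$ and $\|\Sigma^{-1/2}\mu\|=\|\theta\|/\sqrt2$.

Call $\theta$ *admissible* if $\frac12\le\|\theta\|\le2$, and write $\mathcal E_\theta$ for the excess error of the output. Draw $\theta\sim\mathcal N(0,I_d/d)$, which is admissible with probability at least $0.9$. Fix the center's randomness so that $\mathbf E[\mathcal E_\theta;\ \theta\text{ admissible}]\le\epsilon$.

Apply Theorem 2 with $\eta=\epsilon/(2n)$ and with $B$ such that $\Pr[\|\mathbf s\|>B]\le\eta$ for all admissible $\theta$. Take $\sigma\ge\sigma_0$. Here $\ell\le2b$, so $r\le Cb/\log(m/b)$. Replace each protocol by its simulation. We obtain a learner that makes $r$ measurements of each vector $Y\theta+\mathbf N'$ and satisfies

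$$\mathbf E[\mathcal E_\theta;\ \theta\text{ admissible}]\le2\epsilon. \tag{8}$$

*Lower bound: the posterior.* Orthonormalize the directions within each sample, so that every answer contains fresh noise of unit variance. The posterior of $\theta$ is then Gaussian, with precision matrix $dI_d+\sum\mathbf a\mathbf a^\top$, summed over all directions used. Its trace is at most $d^2+nr$. So the posterior covariance has at least $d/2$ eigenvalues of size at least

$$\rho=\frac{d}{2(d^2+nr)} .$$

Let $\theta'$ be an independent draw from the posterior. Given $\theta$ and the data, the projection of $\theta'$ onto $\theta^\perp$ is Gaussian. By interlacing, its covariance has at least $d/2-1$ eigenvalues of size at least $\rho$. By Anderson's inequality and $\chi^2$ concentration, its squared norm is at least $\rho d/4$ with probability at least $0.9$. Hence, with probability at least $0.7$, both vectors are admissible and the angle $\varphi$ between them satisfies $\varphi^2\ge\rho d/16$.

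*Lower bound: from angles to error.* For a test point, $\mathbf z=U^\top\mathbf X$ has law $\mathcal N(Y\theta,2I_d)$, and the rest of $\mathbf X$ is independent noise. Let $p_0$ be the density of $\mathcal N(0,2I_d)$. For admissible $\theta$, the two class densities differ in absolute value by

$$2e^{-\|\theta\|^2/4}\,|\sinh(\theta^\top\mathbf z/2)|\,p_0(\mathbf z)\ge e^{-1}|\theta^\top\mathbf z|\,p_0(\mathbf z).$$

Wherever $\theta^\top\mathbf z$ and $\theta'^\top\mathbf z$ have opposite signs, any classifier disagrees with one of the two Bayes rules. Integrating in polar coordinates in the plane of $\theta$ and $\theta'$ gives

$$\mathcal E_\theta+\mathcal E_{\theta'}\ge c\int_{(\theta^\top\mathbf z)(\theta'^\top\mathbf z)<0}\min\big(|\theta^\top\mathbf z|,|\theta'^\top\mathbf z|\big)\,p_0(\mathbf z)\,d\mathbf z\ge c\varphi^2 .$$

Jointly with the data, $\theta'$ has the same law as $\theta$. So (8) yields $4\epsilon\ge c\,d^2/(d^2+nr)$. For sufficiently small $\epsilon$, this forces $nr\ge c\,d^2/\epsilon$. Substituting $r\le Cb/\log(m/b)$ completes the proof. ∎
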